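# Intervention, confounding, and the splicing condition

Claude

*Autonomous unpublished manuscript*

**Abstract** When there are no hidden common causes, the interventionist definition of direct cause picks out the unique minimal structure that accounts for the results of interventions. We determine what replaces this fact under confounding. We consider acyclic systems of finite-valued variables whose errors fall into independent blocks, with arbitrary dependence inside each block. A single block, and hence unrestricted confounding, is allowed. A structure is *adequate* if it can reproduce the results of all interventions, including those that record the value a variable would naturally have taken. Adequate structures must respect the facts about which variables make a difference to which sets of variables. We prove that they are also closed under a graphical operation, *splicing*, and that there is no further law when the numbers of values are unrestricted. Every nonempty family that meets these two requirements is exactly the family of adequate structures of some strictly positive system. This yields a polynomial-time test of whether the adequacy of given structures guarantees that of another. When the test fails, the other structure can be almost maximally wrong. We also obtain the exact condition under which facts about difference-making guarantee that the interventionist definition succeeds.

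**Keywords** Causation · Confounding · Direct cause · Intervention · Minimality · Underdetermination

## 1 Introduction

A causal graph has two jobs in the interventionist account of causation. Its arrows should say which variables make a difference to which when everything else is held fixed (Pearl 2000; Woodward 2003). The graph as a whole should support predictions about interventions (Spirtes et al. 1993). Zhang and Spirtes (2011) showed that one graph does both jobs. By their Theorem 4, if the actual distribution is strictly positive and some acyclic structure predicts interventions correctly through the truncated factorization, then there is a least such structure, and it is the graph of direct causes. Interventions thus settle the structure, apart from superfluous arrows.

That theorem concerns systems without hidden common causes, and the picture is known to change when they are present. Eberhardt (2014) exhibited a direct cause that no surgical intervention reveals. Bell's theorem, read causally, shows that an arrow may be needed although no difference-making calls for it (Bell 1964; Wood and Spekkens 2015). Work on nonlocality has compared particular patterns of such hidden influence (Jones et al. 2005; Chaves et al. 2017), and has found correlations that several patterns explain although their common part does not (Liang et al. 2014).

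The closest general result is due to Ansanelli et al. (2024), who determine when *one* structure with latent variables can reproduce all the interventional data that *one* other structure can. Uniqueness of the minimal structure is a matter of what follows when *several* structures fit the same data. Without confounding, it follows that their intersection fits. To our knowledge the corresponding question under confounding has been answered only in examples.[1] We answer it in general, for acyclic, finite-valued systems with independent blocks of errors, and for interventions that may record natural values.

In Sect. 2 we show that structures which fit the same interventional data can be cut into layers and reassembled, by a rule we call splicing, into further structures that fit those data. The rule is stable under approximation, with a bound that does not depend on how many values the variables have.

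In Sect. 3 we prove the main result, that this rule is complete when the numbers of values are unrestricted. Given any structures and any compatible facts about difference-making, there is a strictly positive system that is fitted by their splices and by nothing else. Section 4 draws the consequences for minimality.

[1] For one graph and fixed numbers of values, constraints can often be computed by polyhedral methods; see Sachs et al. (2026) for the observational case. Another approach secures identification by adding a faithfulness assumption about interventions (Mazaheri et al. 2026). We make no such assumption.

## 2 A proof of the splicing condition

Let $\mathbf V$ be a finite set of variables, each with finitely many values. A *structure* is a directed acyclic graph (DAG) over $\mathbf V$. We write $\mathbf{Pa}_G(Y)$ for the parents of $Y$ in $G$, and put $\mathbf{Pa}_G(\mathbf T)=\bigcup_{Y\in\mathbf T}\mathbf{Pa}_G(Y)$. This union may contain members of $\mathbf T$.

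We fix a partition of $\mathbf V$ into *blocks*, within which confounding is unrestricted. A *model with structure $G$* has mutually independent errors $U_{\mathbf B}$, one for each block $\mathbf B$, and an equation

$$Y=f_Y(\mathbf{Pa}_G(Y),U_{\mathbf B})$$

for each $Y\in\mathbf B$. An equation may ignore some of its arguments. The errors can be taken finite-valued, since there are only finitely many functions from parent values to values. If every block is a single variable, we have causal sufficiency. If $\mathbf V$ is the only block, nothing is assumed about hidden common causes.

For a setting $\mathbf v$ of all the variables, $f_Y(\mathbf v,U_{\mathbf B})$ is the *natural value* of $Y$: the value its mechanism delivers when its parents are set according to $\mathbf v$ (Richardson and Robins 2013). For a subset $\mathbf T$ of a block, let $W_{\mathbf T}(\cdot\mid\mathbf v)$ be the joint distribution of the natural values of $\mathbf T$. We call the collection $W$ of these distributions the *system* generated by the model. It is what an experimenter finds who fixes every variable and records the values that were overridden.

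The same information can be had without recording anything. Suppose an intervention replaces each equation by $Y=h_Y(f_Y(\cdots))$. A constant $h_Y$ is a surgical intervention, and the identity leaves $Y$ alone. By acyclicity, the resulting distribution is

$$P_h(\mathbf v)=\sum_{\mathbf a:\,h(\mathbf a)=\mathbf v}\ \prod_{\mathbf B}W_{\mathbf B}(\mathbf a_{\mathbf B}\mid\mathbf v).$$

So $W$ determines every $P_h$, and taking the $h_Y$ to be permutations recovers $W$.[2] A system is *positive* if all its probabilities are nonzero, in which case its actual distribution is strictly positive.

> **Adequacy**: A structure $G$ is adequate for $W$ if some model with structure $G$ generates $W$. It is adequate *within $\varepsilon$* if some such model generates a system $W'$ with $W'_{\mathbf B}(\cdot\mid\mathbf v)$ within $\varepsilon$ of $W_{\mathbf B}(\cdot\mid\mathbf v)$ for all $\mathbf B$ and $\mathbf v$.

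Distances are in total variation throughout. The other notion we need extends the interventionist definition of direct cause to sets of effects.

> **Difference-Making**: $X$ makes a difference to a subset $\mathbf T$ of a block if $W_{\mathbf T}(\cdot\mid\mathbf v)\neq W_{\mathbf T}(\cdot\mid\mathbf v')$ for some settings $\mathbf v,\mathbf v'$ that differ only in $X$. The set of such $X$ is $D_W(\mathbf T)$.

Changing one variable at a time shows that $W_{\mathbf T}(\cdot\mid\mathbf v)$ depends only on the values of $D_W(\mathbf T)$. The members of $D_W(\{Y\})$ are the direct causes of $Y$ in the sense of Zhang and Spirtes. We call the graph with these parent sets the *direct-cause graph*. Every adequate $G$ respects difference-making, in that $D_W(\mathbf T)\subseteq\mathbf{Pa}_G(\mathbf T)$, and so contains the direct-cause graph.

Two familiar examples show what confounding can do. Let all variables be binary, let $\{Y_1,Y_2\}$ be a block whose error $U$ is a fair coin, and let the $X_i$ be unconfounded.

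(a) Suppose $Y_1=U$ and $Y_2=U\oplus X_1$. Each $Y_i$ is a fair coin under every setting, so the direct-cause graph is empty. It is not adequate. The structures $X_1\to Y_1$ and $X_1\to Y_2$ are both adequate and both minimal.

(b) Suppose $Y_1=U$ and $Y_2=U\oplus X_1X_2$ (Popescu and Rohrlich 1994). The structure with arrows $X_1\to Y_1$ and $X_2\to Y_2$ respects difference-making, but it is not adequate. For any value of its error, $Y_1\oplus Y_2$ sums to zero modulo 2 over the four settings of $X_1,X_2$, whereas $X_1X_2$ sums to one.

Something nevertheless survives. Call $(D,\mathcal F)$ a *specification* if $\mathcal F$ is a nonempty set of structures and $D$ assigns a set of variables to every subset of a block, in such a way that

$$D(\mathbf S)\subseteq D(\mathbf T)\subseteq\mathbf{Pa}_G(\mathbf T)\qquad\text{for all }\mathbf S\subseteq\mathbf T\text{ and }G\in\mathcal F.\tag{1}$$

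A system *meets* the specification if every member of $\mathcal F$ is adequate and $D_W(\mathbf T)\subseteq D(\mathbf T)$ for all $\mathbf T$. It meets it *within $\varepsilon$* if every member of $\mathcal F$ is adequate within $\varepsilon$, and $W_{\mathbf T}(\cdot\mid\mathbf v)$ is within $\varepsilon$ of $W_{\mathbf T}(\cdot\mid\mathbf v')$ whenever $\mathbf v$ and $\mathbf v'$ agree on $D(\mathbf T)$. Someone who knows only that the members of $\mathcal F$ are adequate can take $D(\mathbf T)=\bigcap_{G\in\mathcal F}\mathbf{Pa}_G(\mathbf T)$.

A structure $H$ is a *splice* of $(D,\mathcal F)$ if for each block $\mathbf B$ there are a chain $\emptyset=\mathbf T_0\subsetneq\mathbf T_1\subsetneq\dots\subsetneq\mathbf T_r=\mathbf B$ and structures $G_1,\dots,G_r\in\mathcal F$ such that, for every $s$,

$$\mathbf{Pa}_H(Y)\ \supseteq\ D(\mathbf T_s)\cap\mathbf{Pa}_{G_s}(\mathbf T_{s-1}\cup\{Y\})\qquad\text{for all }Y\in\mathbf T_s\setminus\mathbf T_{s-1}.\tag{2}$$

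In words, the block is divided into layers, and each layer borrows one of the given structures. A variable receives the parents which that structure gives to it and to the earlier layers, except those that make no difference to the layers assembled so far. The layers need not follow the causal order. Taking $r=1$ shows that every structure containing a member of $\mathcal F$ is a splice.

> **Splicing Condition**: If a system meets a specification, then every splice of the specification is adequate for the system.

**Theorem 1** *The splicing condition holds. More generally, if $W$ meets $(D,\mathcal F)$ within $\varepsilon$, then every splice is adequate for $W$ within $4|\mathbf V|\varepsilon$.*

*Proof* Let $H$ be a splice. The blocks can be treated separately, so fix one, with its chain. By induction on $s$ we construct an error $E_s$ and functions $f_Y(\mathbf v,E_s)$, for $Y\in\mathbf T_s$, with two properties. Each $f_Y$ reads only variables in $\mathbf{Pa}_H(Y)\cap D(\mathbf T_s)$. For every $\mathbf v$, the joint law of these functions is within $4s\varepsilon$ of $W_{\mathbf T_s}(\cdot\mid\mathbf v)$. The case $s=0$ is vacuous.

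Write $\mathbf T=\mathbf T_s$, $\mathbf S=\mathbf T_{s-1}$ and $G=G_s$. Take a model with structure $G$ that is within $\varepsilon$ of $W$, and let $U$ be its error for the block. In its equations, replace every variable outside $D(\mathbf T)$ by a fixed value. This gives functions $g_Y(\mathbf v,U)$ that read only $\mathbf{Pa}_G(Y)\cap D(\mathbf T)$, and the law of $g_{\mathbf T}(\mathbf v,U)$ is within $2\varepsilon$ of $W_{\mathbf T}(\cdot\mid\mathbf v)$.

Put $\mathbf C=D(\mathbf T)\cap\mathbf{Pa}_G(\mathbf S)$. Then $g_{\mathbf S}$ reads only $\mathbf C$. So does $f_{\mathbf S}$, because $D(\mathbf S)\subseteq\mathbf C$ by (1). For each setting $\mathbf c$ of $\mathbf C$ and each value $\mathbf a$ of $\mathbf S$, draw $U_{\mathbf c,\mathbf a}$ from the law of $U$ conditional on $g_{\mathbf S}(\mathbf c,U)=\mathbf a$. Use the law of $U$ itself if that event has probability zero. Make these draws independent of $E_{s-1}$, and let $E_s$ consist of them and $E_{s-1}$. Keep the functions for $\mathbf S$, and for $Y\in\mathbf T\setminus\mathbf S$ define

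$$f_Y(\mathbf v,E_s)=g_Y(\mathbf v,U_{\mathbf c,\mathbf a}),\qquad\text{where }\mathbf c=\mathbf v_{\mathbf C}\text{ and }\mathbf a=f_{\mathbf S}(\mathbf v,E_{s-1}).$$

This function reads only $\mathbf C$ and $\mathbf{Pa}_G(Y)\cap D(\mathbf T)$, which (2) permits.

For fixed $\mathbf v$, the laws of $f_{\mathbf T}$ and $g_{\mathbf T}$ arise from those of $f_{\mathbf S}$ and $g_{\mathbf S}$ by attaching the same conditional distribution. Their distance is therefore that between the laws of $f_{\mathbf S}$ and $g_{\mathbf S}$, which is at most $4(s-1)\varepsilon+2\varepsilon$. Hence the law of $f_{\mathbf T}$ is within $4s\varepsilon$ of $W_{\mathbf T}(\cdot\mid\mathbf v)$. □

The proof glues distributions along a common marginal, in the manner of Vorob'ev (1962). When every layer is a single variable, it is the usual sequential simulation of no-signalling correlations (see Chaves et al. 2017).

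Larger layers give more. Let $\{Y_1,Y_2,Y_3\}$ be a block, and let the $X_i$ be unconfounded. Suppose the three arrows $X_i\to Y_i$ form an adequate structure, and $X_3$ makes no difference to $Y_3$ alone. The chain $\emptyset\subsetneq\{Y_3\}\subsetneq\{Y_1,Y_2,Y_3\}$ shows that $X_3\to Y_3$ can be traded for the two arrows $X_3\to Y_1$ and $X_3\to Y_2$. One may wonder whether a cleverer construction would always manage with just one of them. The next section settles all such questions.

[2] If no arrow joins two members of a block, $W_{\mathbf B}(\cdot\mid\mathbf v)$ is simply the distribution of $\mathbf B$ when the other variables are surgically fixed. For structures of this kind our results therefore hold with surgical interventions alone.

## 3 Completeness of the splicing condition

Fix a specification $(D,\mathcal F)$ and a structure $H$. Call a nonempty subset $\mathbf T$ of a block *reducible* if there are $G\in\mathcal F$ and $\mathbf S\subsetneq\mathbf T$ such that

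$$\mathbf{Pa}_H(Y)\supseteq D(\mathbf T)\cap\mathbf{Pa}_G(\mathbf S\cup\{Y\})\qquad\text{for all }Y\in\mathbf T\setminus\mathbf S.\tag{3}$$

**Lemma 2** *$H$ is a splice if and only if every nonempty subset of every block is reducible. This can be decided in time polynomial in $|\mathbf V|$ and $|\mathcal F|$, with at most $|\mathbf V|$ evaluations of $D$.*

*Proof* If every such set is reducible, repeated reduction of each block produces a chain satisfying (2). Conversely, given a chain and a nonempty $\mathbf T$, take the least $s$ with $\mathbf T\subseteq\mathbf T_s$. Then $G_s$ and $\mathbf S=\mathbf T\cap\mathbf T_{s-1}$ satisfy (3).

To test $\mathbf T$ against a given $G$, start with $\mathbf S=\emptyset$ and keep adding any $Y\in\mathbf T\setminus\mathbf S$ for which the inclusion in (3) fails. The right side of (3) grows with $\mathbf S$, so any set satisfying (3) contains every variable added. Thus $G$ reduces $\mathbf T$ exactly when the process stops short of $\mathbf T$. Starting from each block, apply this test repeatedly until the empty set or an irreducible set is reached. □

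Suppose now that $H$ is not a splice, and fix an irreducible $\mathbf T$. Put $\mathbf J=D(\mathbf T)$ and $H(Y)=\mathbf{Pa}_H(Y)\cap\mathbf J$. Taking $\mathbf S=\mathbf T\setminus\{Y\}$ in (3) shows that

$$H(Y)\neq\mathbf J\qquad\text{for every }Y\in\mathbf T.\tag{4}$$

We encode the specification by a finite set $\mathcal K$ of *patterns*. A pattern assigns a subset $K(Y)$ of $\mathbf J$ to each $Y\in\mathbf T$, and extends to sets by taking unions. There are two kinds.

- For each $G\in\mathcal F$, let $K_G(Y)=\mathbf{Pa}_G(Y)\cap\mathbf J$.
- For each $\mathbf R\subsetneq\mathbf T$, let $K_{\mathbf R}(Y)$ be $D(\mathbf R)$ if $Y\in\mathbf R$, and $\mathbf J$ otherwise.

Every pattern has $K(\mathbf T)=\mathbf J$. Moreover,

$$\text{no }K\in\mathcal K\text{ and }\mathbf S\subsetneq\mathbf T\text{ satisfy }H(Y)\supseteq K(\mathbf S\cup\{Y\})\text{ for all }Y\in\mathbf T\setminus\mathbf S.\tag{5}$$

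For the first kind this is irreducibility. For the second, we can choose $Y\in\mathbf T\setminus\mathbf S$ with $\mathbf S\cup\{Y\}\not\subseteq\mathbf R$, and the inclusion would then contradict (4).

We want a system that every pattern can generate and $H$ cannot. Let $\Sigma=\{0,1\}^{\mathbf J}$. A *cover* is a nonempty bipartite graph whose vertices are *worlds*, labelled by members of $\Sigma$, and *units*, labelled by patterns. Each unit has exactly one neighbour with each label in $\Sigma$, and each world has exactly one neighbour with each label in $\mathcal K$. Think of a unit as an individual, and of its neighbours as its outcomes under the various settings. Each outcome then has one explanation according to each pattern.

A *step* goes from a world, through an adjacent unit, to a world adjacent to that unit. It *preserves $Y$* if the labels of the two worlds agree on $K(Y)$, where $K$ labels the unit. Write $\omega\sim_Y\omega'$ if the two worlds are joined by zero or more steps that preserve $Y$. The classes of $\sim_Y$ will serve as the values of $Y$, so that two outcomes agree on $Y$ only when the patterns force them to.

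A *section* is a choice, for each $x\in\Sigma$, of a world $\omega(x)$ labelled $x$, such that for all $Y\in\mathbf T$,

$$\omega(x)\sim_Y\omega(x')\qquad\text{whenever }x\text{ and }x'\text{ agree on }H(Y).$$

It represents an individual whose responses follow $H$.

**Lemma 3** *A cover that is a forest has no section.*

*Proof* We first note that in a forest, if $\omega\sim_Y\omega'$, then every step of the path from $\omega$ to $\omega'$ preserves $Y$. Indeed, take a shortest sequence of $Y$-preserving steps between them. No step in it returns to its starting world. No two consecutive steps use the same unit, since they could be merged. So the walk never backtracks, and it is the unique path.

Suppose there is a section, and call the worlds $\omega(x)$ *chosen*. By (4), some component contains at least two chosen worlds. Let $\Theta$ be the smallest subtree containing all chosen worlds of that component. It is finite, and its leaves are chosen. Root it at a chosen world. Let $u$ be a unit of greatest depth in $\Theta$, and let $K$ be its label.

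The children of $u$ in $\Theta$ are leaves. They are therefore the worlds $\omega(x)$ for $x$ in some nonempty set $A\subseteq\Sigma$. Let $z\notin A$ be the label of the parent of $u$. Define $p(x)=x$ for $x\in A$, and $p(x)=z$ otherwise. We claim that

$$\text{if }x,x'\text{ agree on }H(Y),\text{ then }p(x),p(x')\text{ agree on }K(Y).\tag{6}$$

This is trivial if $x=x'$ or if neither is in $A$. Otherwise suppose $x\in A$ and $x'\neq x$. Since $\omega(x)\sim_Y\omega(x')$, the path between these worlds lies in $\Theta$. Its first step passes through $u$ to the world labelled $p(x')$, and this step preserves $Y$. That proves (6).

Now let

$$\mathbf E=\{Z\in\mathbf J: x_Z\neq z_Z\text{ for some }x\in A\},\qquad \mathbf S=\{Y\in\mathbf T:K(Y)\cap\mathbf E=\emptyset\}.$$

The set $\mathbf E$ is nonempty and $K(\mathbf T)=\mathbf J$, so $\mathbf S\neq\mathbf T$. Take any $Y\in\mathbf T\setminus\mathbf S$ and any $Z\in K(Y)\cap\mathbf E$, and choose $x\in A$ with $x_Z\neq z_Z$. By (6), every $x'$ that agrees with $x$ on $H(Y)$ has $p(x')_Z=x_Z\neq z_Z$. Every such $x'$ therefore lies in $A$ and has $x'_Z=x_Z$.

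Two things follow. First, $Z\in H(Y)$, for otherwise we could obtain such an $x'$ by flipping $x_Z$. Second, every $Z'\in\mathbf J\setminus H(Y)$ is in $\mathbf E$, since flipping $x_{Z'}$ gives two members of $A$ that differ at $Z'$. Hence

$$H(Y)\ \supseteq\ (K(Y)\cap\mathbf E)\cup(\mathbf J\setminus\mathbf E)\ \supseteq\ K(Y)\cup K(\mathbf S)$$

for every $Y\in\mathbf T\setminus\mathbf S$. This contradicts (5). □

The forest is in general infinite, and we need a finite cover on which to put a uniform distribution. Excluding short cycles does not obviously suffice, because $\sim_Y$ allows walks of any length. We use a theorem on free groups instead, as is done for related problems in finite model theory (see also Otto 2012).

> **Herwig–Lascar Theorem** (2000, Theorem 3.3): Let $F$ be a free group of finite rank, with finitely generated subgroups $L_1,\dots,L_k$. Consider a finite system of equations of the form $g_aL_i=g_bwL_i$, with unknowns $g_a,g_b$ and constants $w\in F$. If it has no solution in $F$, then there are subgroups $M_i\supseteq L_i$ of finite index such that it still has no solution when each $L_i$ is replaced by $M_i$.

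**Lemma 4** *Some finite cover has no section.*

*Proof* Let $F$ be the free group on generators $t_{K,x}$, for $K\in\mathcal K$ and $x\in\Sigma$. Each normal subgroup $N$ gives a cover $C_N$. Its units are the pairs $(gN,K)$, its worlds are the pairs $(gN,x)$, and $(gN,K)$ is adjacent to $(g\,t_{K,x}N,x)$ for each $x$. When $N$ is trivial, a nonempty walk without backtracking multiplies $g$ by a nonempty reduced word. So $C_{\{1\}}$ is a forest.

Let $L_Y(x,x')$ be the set of products

$$(t_{K_1,x^0}^{-1}\,t_{K_1,x^1})\cdots(t_{K_q,x^{q-1}}^{-1}\,t_{K_q,x^q}),\qquad q\ge0,$$

in which $x^0=x$, $x^q=x'$, and $x^{i-1}$ agrees with $x^i$ on $K_i(Y)$ for each $i$. Then in $C_N$,

$$(gN,x)\sim_Y(g'N,x')\quad\text{if and only if}\quad g^{-1}g'\in L_Y(x,x')\,N.\tag{7}$$

The set $L_{Y,x}:=L_Y(x,x)$ is a subgroup. It is finitely generated, being a homomorphic image of the fundamental group of a finite graph. That graph has vertex set $\Sigma$, and one edge for each $K$ and each pair of settings that agree on $K(Y)$. Also, $L_Y(x,x')$ is either empty or a coset $w_{Y,x,x'}L_{Y,x'}$.

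If it is empty for some $Y$ and some $x,x'$ that agree on $H(Y)$, then the finite cover $C_F$ has no section. Otherwise consider the equations

$$g_{x'}\,L_{Y,x'}=g_x\,w_{Y,x,x'}\,L_{Y,x'},$$

one for each $Y$ and each pair $x,x'$ agreeing on $H(Y)$. By (7), a solution gives a section of $C_{\{1\}}$. By Lemma 3 there is none.

The Herwig–Lascar theorem supplies finite-index subgroups $M_{Y,x}\supseteq L_{Y,x}$ for which there is still no solution. Let $N$ be the intersection of all their conjugates. It is normal and of finite index, so $C_N$ is finite. A section $\omega(x)=(g_xN,x)$ of $C_N$ would satisfy

$$g_x^{-1}g_{x'}\in w_{Y,x,x'}L_{Y,x'}N\subseteq w_{Y,x,x'}M_{Y,x'}$$

for all the relevant $Y,x,x'$, and so would solve the modified equations. Hence $C_N$ has no section. □

To obtain a quantitative failure of adequacy we borrow the amplification argument of Verbitsky (1996). It rests on the density Hales–Jewett theorem (Furstenberg and Katznelson 1991), which says that for every $\eta>0$ there is an $n$ such that each subset of $\Sigma^n$ of density at least $\eta$ contains a *line*. A line is a set $\{\mathbf x(x):x\in\Sigma\}$, where $\mathbf x(x)$ has the entry $x$ in a fixed nonempty set of positions and fixed entries elsewhere.

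**Theorem 5** *Let $(D,\mathcal F)$ be a specification, let $H$ be a structure that is not a splice, and let $0<\delta<1$. For suitable finite sets of values, there is a positive system that meets the specification and for which $H$ is not adequate, even within $1-\delta$.*

*Proof* Take the finite cover of Lemma 4, and write $[\omega]_Y$ for the $\sim_Y$-class of $\omega$. For $x\in\Sigma$, let $Q(\cdot\mid x)$ be the law of $([\omega]_Y)_{Y\in\mathbf T}$ when $\omega$ is uniform among the worlds labelled $x$.

Every pattern $K$ can generate $Q$. Take as error a uniformly chosen unit $u$ labelled $K$, and let $\omega(u,x)$ be its neighbour labelled $x$. The map $u\mapsto\omega(u,x)$ is a bijection onto the worlds labelled $x$, so $([\omega(u,x)]_Y)_Y$ has law $Q(\cdot\mid x)$. By the definition of $\sim_Y$, the class $[\omega(u,x)]_Y$ depends on $x$ only through $K(Y)$. In particular, the pattern $K_{\mathbf R}$ shows that the marginal of $Q(\cdot\mid x)$ on $\mathbf R\subsetneq\mathbf T$ depends only on the coordinates in $D(\mathbf R)$. The same holds trivially for $\mathbf R=\mathbf T$.

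On the other hand, there are no functions $f_Y(x)$, each reading only $H(Y)$, with $Q(f(x)\mid x)>0$ for all $x$. If there were, choosing for each $x$ a world labelled $x$ with classes $f(x)$ would give a section.

Take $n$ from the density Hales–Jewett theorem for $\eta=\delta/2$. For $\mathbf x\in\Sigma^n$, let $Q^n(\cdot\mid\mathbf x)$ be the product of the $n$ corresponding distributions. Suppose each $f_Y(\mathbf x)$ reads only the $H(Y)$-coordinates of the entries of $\mathbf x$. The set of $\mathbf x$ with $Q^n(f(\mathbf x)\mid\mathbf x)>0$ contains no line, since restricting $f$ to the line and keeping one varying position would give functions of the kind just excluded. So this set has density less than $\delta/2$. If $f$ is random, averaging gives an $\mathbf x$ at which $f(\mathbf x)$ lies in the support of $Q^n(\cdot\mid\mathbf x)$ with probability less than $\delta/2$. At that $\mathbf x$, the two laws are more than $1-\delta/2$ apart.

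We now define a system over $\mathbf V$. The value of each variable is a pair, consisting of a *control* in $\{0,1\}^n$ and a *record*. The record of $Y\in\mathbf T$ is an $n$-tuple of $\sim_Y$-classes, and the other records are constant. In a setting $\mathbf v$, the controls of $\mathbf J$ determine some $\mathbf x\in\Sigma^n$. Let the natural records of $\mathbf T$ have law $Q^n(\cdot\mid\mathbf x)$. Let all natural controls be uniform, and independent of each other and of the records. Finally, with probability $\delta/2$, replace the natural values of the block containing $\mathbf T$ by a uniform draw. Call the result $W$. All its probabilities are positive.

Each $G\in\mathcal F$ is adequate for $W$, by $n$ independent uses of the pattern $K_G$. For a subset $\mathbf R$ of any block, $W_{\mathbf R}$ depends only on $D(\mathbf R\cap\mathbf T)\subseteq D(\mathbf R)$. So $W$ meets the specification.

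Suppose a model with structure $H$ were within $1-\delta$ of $W$. In its equations, fix every input except the controls of $\mathbf J$, and keep only the natural records of $\mathbf T$. This gives a random $f$ of the kind considered above whose law is within $1-\delta/2$ of $Q^n(\cdot\mid\mathbf x)$ for every $\mathbf x$, which is impossible. □

Theorems 1 and 5 leave no middle ground. If $H$ is a splice, small errors in the premises produce a small error in the conclusion. If it is not, the premises can hold exactly while every model with structure $H$ is almost entirely wrong about some experiment.

Return to the example at the end of Sect. 2, and try to trade $X_3\to Y_3$ for $X_3\to Y_1$ alone. Grant even that $X_3$ makes no difference to any two of the $Y_i$. Applied to the whole block, the test of Lemma 2 adds $Y_3$, which lacks $X_3$, then $Y_2$, which also lacks $X_3$, and then $Y_1$, which lacks $X_2$. The block is irreducible, and the trade can fail.

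We can now describe all the ways in which interventions may leave a structure undetermined.

**Theorem 6** *For every specification $(D,\mathcal F)$ there is a positive system $W$, with suitable finite sets of values, such that $D_W=D$ and the adequate structures are exactly the splices. Consequently, a pair $(D,\mathcal F)$ consists of the difference-makers and all the adequate structures of some system if and only if it is a specification and $\mathcal F$ contains all its splices.*

*Proof* Define the product of finitely many systems over $\mathbf V$ by letting values be tuples and running the components independently. A structure is adequate for the product if and only if it is adequate for each factor. In one direction we run the models side by side. In the other we fix the inputs of the remaining components and discard their outputs. A variable makes a difference to a set in the product if and only if it does so in some factor.

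For each $\mathbf T$ and each $X\in D(\mathbf T)$, form the following binary system.[3] The natural values are uniform, except that the parity of $\mathbf T$ equals the setting of $X$ with probability $3/4$. Every $G\in\mathcal F$ has an arrow from $X$ to some $Y\in\mathbf T$, by (1). It generates this system if the other variables are fair bits included in the errors, and $Y$ adjusts the parity. The only difference-maker is $X$, which makes a difference exactly to the supersets of $\mathbf T$ in its block. So this positive system meets the specification.

Take the product of all these systems, one system from Theorem 5 for each structure that is not a splice, and a system of independent fair coins. The product is positive, meets the specification, and has $D_W=D$. Every splice is adequate by Theorem 1. Every other structure is inadequate for some factor, and hence for the product.

This proves the first statement and the "if" half of the second. Conversely, the difference-makers and adequate structures of any system satisfy (1), and Theorem 1 gives closure under splicing. □

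[3] These factors are noisy versions of the parity schemes used in secret sharing (Ito et al. 1987).

## 4 Minimality in the presence of confounding

Every adequate structure contains the direct-cause graph. So whenever that graph is adequate, it is the unique minimal adequate structure, and the two jobs of a causal graph again coincide. We can say exactly when the facts about difference-making guarantee this.

**Corollary 7** *Let $D$ be the assignment of difference-makers of some system. The direct-cause graph is adequate for every system $W$ with $D_W=D$, whatever its finite sets of values, if and only if each block can be listed as $Y_1,\dots,Y_k$ so that*

$$D(\{Y_1,\dots,Y_i\})=D(\{Y_i\})\qquad\text{for every }i.$$

*Proof* Let $G_0$ be the direct-cause graph. It is acyclic, being contained in an adequate structure. If the blocks can be listed in this way, the initial segments of the lists form chains that satisfy (2) with $H=G_0$, whichever adequate structure is borrowed. Theorem 1 applies.

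Conversely, suppose $G_0$ is adequate for every such system. There is at least one, so $D(\mathbf T)\subseteq\mathbf{Pa}_{G_0}(\mathbf T)$ for all $\mathbf T$. Let $G$ be a complete DAG containing $G_0$. Then $(D,\{G\})$ is a specification, and $G_0$ is a splice of it by Theorem 6.

List each block layer by layer, following the order of $G$ within each layer. Let $Y$ be in layer $s$, and let $\mathbf R$ be the initial segment ending with $Y$. The earlier members of that layer have no $G$-parents beyond those of $Y$, so $\mathbf{Pa}_G(\mathbf R)=\mathbf{Pa}_G(\mathbf T_{s-1}\cup\{Y\})$. By (1) and (2),

$$D(\mathbf R)\subseteq D(\mathbf T_s)\cap\mathbf{Pa}_G(\mathbf T_{s-1}\cup\{Y\})\subseteq\mathbf{Pa}_{G_0}(Y)=D(\{Y\}).$$

The reverse inclusion follows from (1). □

When every block is a single variable the condition is automatic, and we recover the uniqueness theorem of Zhang and Spirtes, with adequacy in place of their intervention principle. Otherwise it is demanding. Whatever makes a difference to a set must make a difference to one of its members, and the sets of direct causes within a block must be nested.

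When nesting fails, the adequate structures can be very irregular even if difference-making is as simple as possible. For $m\geq3$, let $X_1,\dots,X_m$ be unconfounded treatments, and let the outcomes $Y_1,\dots,Y_m$ form one block. Let $G_0$ consist of the arrows $X_i\to Y_i$. Let $\mathcal E$ be the set of the $m(m-2)$ arrows $X_i\to Y_j$ with $j\neq i$ and $j\neq i+1$, where indices are taken modulo $m$.

**Corollary 8** *Let $\mathcal U$ be any nonempty family of subsets of $\mathcal E$ that is closed under supersets. There is a positive system, with suitable finite sets of values, such that $D_W(\mathbf T)=\mathbf{Pa}_{G_0}(\mathbf T)$ for all $\mathbf T$, and such that for $E\subseteq\mathcal E$ the structure $G_0\cup E$ is adequate if and only if $E\in\mathcal U$.*

*Proof* Apply Theorem 6 with $D(\mathbf T)=\mathbf{Pa}_{G_0}(\mathbf T)$ and $\mathcal F=\{G_0\cup E:E\in\mathcal U\}$. The members of $\mathcal F$ are adequate. Suppose $H=G_0\cup E$ is a splice, with $E\subseteq\mathcal E$, and consider its chain for the block of outcomes. If $\mathbf T_{r-1}$ were nonempty, there would be an $i$ with $Y_i\in\mathbf T_{r-1}$ and $Y_{i+1}\notin\mathbf T_{r-1}$. Then (2) would require the arrow $X_i\to Y_{i+1}$, which $H$ lacks. So $r=1$, and (2) says that $H$ contains a member of $\mathcal F$. Hence $E\in\mathcal U$. □

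In these systems each treatment makes a difference only to sets containing its own outcome, so difference-making calls for no arrow in $\mathcal E$. Yet the requirement that the data place on these arrows can be any satisfiable monotone Boolean condition. In particular, any nonempty antichain of subsets of $\mathcal E$ can be exactly the collection of minimal ways to repair $G_0$ with arrows from $\mathcal E$. No arrow here lies inside a block, so by footnote 2 all this already happens for surgical interventions.

If the treatments are read as measurement settings, these are Bell scenarios in which some settings are communicated to other parties. Theorems 1 and 5 then determine, for any number of parties and unrestricted finite alphabets, when being classically explicable by each of several fixed communication patterns entails being explicable by another.

## 5 Conclusion

Without confounding, the structures that account for a system's interventions are closed under intersection, and this is why one of them is least. With confounding inside independent blocks they are closed under splicing, and Theorem 6 shows that nothing stronger holds in general.

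This bears on the pragmatic defence of minimality. A minimal adequate structure still has a model that gets every intervention right, so there is no predictive loss in adopting one. The risk arises when simplifications are combined. Several arrows may each be dispensable, and may each fail the interventionist test for direct causation, while deleting them together leaves a structure that is almost maximally wrong. Lemma 2 tells us efficiently which combinations are guaranteed to be safe.

Three questions remain open. Our witnesses may have very many values, and further laws may hold when the numbers of values are fixed. If only surgical interventions are admitted and arrows may lie inside blocks, adequacy becomes a weaker notion, whose laws we have not determined. Finally, we have either left confounding unrestricted or confined it to disjoint blocks. The corresponding classification for a prescribed arrangement of overlapping, independent confounders is not covered by our proofs.
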